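# Least Squares Pricing Converges in a Linear Duopoly

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common pricing algorithm fits a line to a seller's own prices and sales, then posts the price that maximizes fitted revenue. Under competition this model is misspecified, and each seller's data depend on its rival's learning. Whether the resulting prices converge in a linear duopoly is a question that goes back to Kirman (1975, 1983). We show that they do. If prices are confined to a bounded band and average sales stay away from zero, then from every initial history both price sequences are eventually monotone. The sellers need not be symmetric or explore, and the cross-price effects may be arbitrarily large. We also identify an open set of histories from which prices rise until they approach a cap or a fully collusive outcome. Finally, if a seller's cap is at most twice its floor, its prices converge in time average in any market with bounded sales, whatever the demand function, the shocks, or the number of rivals.

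## 1. Introduction

Two hotels face each other across a street. Each uses a simple revenue management tool. Every night, the tool fits a straight line to the hotel's record of rates and bookings. It then posts the rate that maximizes revenue on that line, subject to a floor and a cap set by the manager. Neither tool sees the rate across the street.

Guests, however, see both rates. When one hotel becomes more expensive, the other receives bookings that its model cannot explain. Its tool revises the fitted line and changes its rate, which in turn surprises the first tool. One can imagine this feedback dying out, and one can equally imagine it producing cycles of higher and lower rates forever.

Kirman (1975, 1983) studied this process with deterministic linear demand and found a continuum of possible limits. Cooper et al. (2015) described the potential limits in a revenue management setting. These results leave a prior question unanswered: *Do the prices converge at all?*

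Simulation cannot decide the question. A new observation has vanishing weight, so prices slow down whether or not they converge (Brousseau and Kirman 1992). The usual analytical tools also run into trouble. The rest points are not isolated, and the sample variance of the regressor vanishes at each of them.

We answer the question affirmatively and obtain two further results.

- **Convergence.** In a linear duopoly, both prices are eventually monotone and therefore converge. This holds for the exact discrete-time process, for substitutes and for complements.
- **Collusion.** Suppose the sellers begin with long, independent experiments at low prices. With probability tending to one, their prices then rise monotonically. Unless a cap intervenes, the limit is Pareto efficient for the two sellers.
- **General markets.** If a seller's cap is at most twice its floor, its prices concentrate at a single value in time average. This requires no model of the market.

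All three results rest on one observation about a single seller. An unexpectedly high sale may move its price up or down. The direction is the sign of a statistic of its own prices, and this sign eventually stops changing. In a duopoly, the two forecast errors then follow a planar linear recursion with a fixed sign pattern, which we show cannot keep rotating.

## 2. Related Literature

This paper is related to two streams of literature. The first studies competing sellers who fit monopoly models. Kirman (1975, 1983) shows that suitably chosen initial prices lead to many different self-confirming outcomes. Brousseau and Kirman (1992) argue that the convergence seen in simulations may be only apparent. Cooper et al. (2015) give conditions for convergence to the Nash equilibrium or to the cooperative solution. When both the slope and the intercept are estimated, they describe the potential limits but do not establish convergence from arbitrary histories.

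Several recent papers revisit this setting. Baek et al. (2026) analyze the myopic rule after an exploration phase through a fluid limit. They give conditions for prices above the Nash level, including monopoly prices under symmetric exploration. Wu and Zeevi (2026) study sellers who keep exploring under noisy demand. They obtain competitive outcomes under sufficient exploration and path-dependent limits when exploration decays. Light and Wang (2026) relate the design of price experiments to conjectural variations equilibria. These papers allow more than two sellers. Our convergence theorem is for two, but it covers the purely greedy rule from every initial history. Our collusion theorem gives exact Pareto efficiency without symmetry.

The second stream studies greedy least squares for a single decision maker. Lai and Robbins (1982), den Boer and Zwart (2014), and Keskin and Zeevi (2018) show that it can become stuck at an uninformative action. The zeros of our statistic are prices of this kind, and we use them as barriers that the price eventually cannot cross. We also borrow the idea of proving eventual monotonicity through invariant quadrants from the theory of cooperative systems (de Mottoni and Schiaffino 1981, Smillie 1984). That idea handles one of our two main cases. The other has negative feedback and needs a separate argument.

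## 3. An Analytical Framework for Least Squares Pricing

**Market.** There are two sellers $i\in\{1,2\}$, and $j$ denotes the rival of $i$. In period $t$, seller $i$ posts a price $p_{i,t}$ in a band $[\ell_i,h_i]$, where $0\le \ell_i<h_i<\infty$. It sells

$$d_{i,t}=a_i-b_ip_{i,t}+c_ip_{j,t},\qquad b_i>0,\quad c_1c_2\ge0. \tag{1}$$

Its revenue function is $\pi_i(p)=p_i(a_i-b_ip_i+c_ip_j)$. The first $t_0$ price pairs are arbitrary and form the *initial history*.

**Pricing algorithm.** We drop the index $i$ when discussing one seller. Let $m_t$ and $\bar d_t$ be its average price and average sales over the first $t$ periods, and let $S_t=\sum_{s\le t}(p_s-m_t)^2$. Its least squares line is

$$f_t(q)=\bar d_t-\beta_t(q-m_t),\qquad \beta_t=-\frac1{S_t}\sum_{s\le t}(p_s-m_t)d_s .$$

For $t\ge t_0$, it chooses $p_{t+1}$ to maximize $qf_t(q)$ over its band.

**Assumption 1.** For each seller, (i) the initial history contains two distinct prices, and (ii) $\bar d_t\ge d_0$ for some $d_0>0$ and all $t\ge t_0$.

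Part (i) makes the regression well defined. Part (ii) holds automatically when demand is positive throughout the bands. Under the assumption, the maximizer is unique:

$$p_{t+1}=\begin{cases}\min\Big\{h,\ \max\Big\{\ell,\ \dfrac{m_t}{2}+\dfrac{\bar d_t}{2\beta_t}\Big\}\Big\},&\beta_t>0,\\[2mm] h,&\beta_t\le0.\end{cases} \tag{2}$$

**Example 1 (Prices without a band).** The unconstrained rule posts $m_t/2+\bar d_t/(2\beta_t)$, which maximizes fitted revenue when $\beta_t>0$. Suppose $c_1,c_2>0$ and $c_1c_2<b_1b_2$. The nonnegative price pairs with nonnegative demands then form a bounded set. Any path of the unconstrained rule that stays in this set, with $\beta_t>0$, is also a path of (2) with floors at zero and large caps.

**Example 2 (Costs and quantities).** Known unit costs are covered by reading $p$ as the margin. Cournot competition is covered by reading $p$ as a quantity and $d$ as the market price, with $c_1,c_2<0$.

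### 3.1. A Seller's Response to Forecast Errors

In this subsection, sales need not follow (1). Define the price deviation, the forecast error, and the next price change by

$$x_t=p_{t+1}-m_t,\qquad e_t=d_{t+1}-f_t(p_{t+1}),\qquad \Delta_t=p_{t+2}-p_{t+1}.$$

Our main tool is the quadratic

$$Q_t(q)=\sum_{s\le t}(p_s-q)(p_s-2q)=S_t+t(m_t-q)(m_t-2q),$$

evaluated at the next price:

$$F_t=Q_t(p_{t+1})=S_t+t\,x_t(m_t+2x_t). \tag{3}$$

In particular, $x_t\ge0$ implies $F_t>0$. Appendix A shows that if $p_{t+1}$ and $p_{t+2}$ both lie strictly inside the band, then

$$\Delta_t=\frac{F_t\,e_t}{2\beta_{t+1}(t+1)S_{t+1}}. \tag{4}$$

Thus good news raises the price when $F_t>0$ and lowers it when $F_t<0$. To measure the influence of one observation, let

$$\delta_t=\frac1t+\frac{|x_t|+|d_{t+1}-\bar d_t|}{S_t}.$$

**Proposition 1 (Persistent response).** *Suppose Assumption 1 holds. There are constants $K,\delta^*>0$, depending only on $h$ and $d_0$, such that whenever $\delta_t\le\delta^*$, we can write $\Delta_t=\kappa_te_t$, and:*

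1. *$\kappa_t$ is a nonnegative multiple of $F_t$;*
2. *$|\kappa_t|\,(1+|\beta_t|+|\beta_{t+1}|)\le K\delta_t$;*
3. *$|F_{t+1}-F_t|\le |F_t|/2$.*

*Hence, if $\delta_t\to0$, the sign of $F_t$ in $\{-1,0,1\}$ is eventually constant.*

To understand part 3, note that recording the price $p_{t+1}$ adds a zero term to $Q_t(p_{t+1})$. The statistic therefore changes only when the price moves. The price move is itself proportional to $F_t$, so $F_t$ evolves multiplicatively and small steps cannot take it across zero.

## 4. Three Results on Long-Run Prices

Section 4.1 proves convergence in the duopoly. Section 4.2 identifies histories that lead to collusion. Section 4.3 treats general markets.

### 4.1. Convergence in a Duopoly

Define

$$R_t=\sum_{s\le t}(p_{1,s}-m_{1,t})(p_{2,s}-m_{2,t}),\qquad r_{i,t}=\frac{R_t}{S_{i,t}},\qquad \xi_{i,t}=x_{j,t}-r_{i,t}x_{i,t}.$$

Here $r_{i,t}$ is the slope from regressing the rival's price on seller $i$'s price, and $\xi_{i,t}$ is the next forecast error of that regression. The sellers do not observe these quantities. By (1) and the linearity of least squares,

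$$\beta_{i,t}=b_i-c_ir_{i,t},\qquad e_{i,t}=c_i\xi_{i,t}. \tag{5}$$

The Cauchy–Schwarz inequality and direct substitution give

$$0\le r_{1,t}r_{2,t}\le1,\qquad \xi_{j,t}+r_{j,t}\xi_{i,t}=(1-r_{1,t}r_{2,t})\,x_{i,t}. \tag{6}$$

We first show that Proposition 1 eventually applies to both sellers.

**Lemma 1.** *Suppose Assumption 1 holds. (i) For any sales sequence, if $S_t$ is bounded, then $p_t$ converges. (ii) Under (1), $\delta_{i,t}\to0$ for both sellers.*

The next lemma describes how the two errors interact.

**Lemma 2.** *Suppose (1) and Assumption 1 hold. There is $\bar\delta>0$, depending only on the demand coefficients, the caps, and $d_0$, such that if $\delta_{1,t},\delta_{2,t}\le\bar\delta$, then Proposition 1 applies to both sellers and*

$$\Delta_{i,t}=k_{i,t}\xi_{i,t},\qquad \xi_{i,t+1}=D_{i,t}\xi_{i,t}+k_{j,t}\xi_{j,t}. \tag{7}$$

*Here $k_{i,t}$ is a nonnegative multiple of $c_iF_{i,t}$, and*

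$$D_{i,t}\ge\tfrac12,\qquad |k_{i,t}|\le\tfrac14,\qquad |k_{i,t}r_{i,t}|\le\tfrac14. \tag{8}$$

We can now state the main result.

**Theorem 1 (Convergence).** *Suppose (1) and Assumption 1 hold. Then each price sequence $(p_{i,t})$ is eventually monotone. In particular, $(p_{1,t},p_{2,t})$ converges to a limit $p^*$.*

The proof separates two situations. If the sellers respond to good news in the same direction, a change of sign gives the recursion (7) nonnegative coefficients, and the errors settle in one quadrant. If they respond in opposite directions, the errors could in principle rotate. However, the seller that lowers its price after good news must always price below its historical average, by (3). Identity (6) turns this fact into a constraint on the errors that blocks a full turn.

Theorem 1 removes the convergence hypothesis from the description of limit points in Kirman (1983) and Cooper et al. (2015).

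**Corollary 1 (Interior limits).** *In Theorem 1, suppose $c_1c_2>0$ and $p^*$ lies strictly inside both bands. Then both fitted lines converge, and*

$$r_{i,t}\to r_i^*=\frac{2b_ip_i^*-a_i-c_ip_j^*}{c_ip_i^*},\qquad 0\le r_1^*r_2^*\le1 .$$

In the limit, seller $i$ behaves as if its rival would answer a unit price increase with an increase of $r_i^*$. The Nash equilibrium corresponds to $r_1^*=r_2^*=0$.

### 4.2. Rising Prices and Collusion

At the other extreme, positive slopes with $r_1^*r_2^*=1$ mean that the two price histories become perfectly correlated. This might appear to require specially coordinated initial prices. The next theorem shows otherwise.

We call $p^*$ *Pareto efficient* if no other nonnegative price pair gives both sellers at least as much revenue.

**Theorem 2 (Collusive limits).** *Suppose (1) and Assumption 1 hold with $c_1,c_2>0$. There is a constant $N$, depending only on the demand coefficients, the caps, and $d_0$, with the following property. Suppose that at some $T\ge\max\{N,t_0\}$,*

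$$S_{i,T}\ge N,\quad x_{i,T}>0,\quad \xi_{i,T}>0\quad(i=1,2),\qquad R_T+Tx_{1,T}x_{2,T}>0. \tag{9}$$

*Then both prices are nondecreasing from period $T+1$ on, and each $r_{i,t}$ increases from time $T$ to a limit $r_i^*\in(0,\infty)$. Moreover, either $p_i^*=h_i$ for some $i$, or $r_1^*r_2^*=1$ and $p^*$ is Pareto efficient.*

Condition (9) arises without any coordination when the sellers start by testing low prices.

**Corollary 2 (Independent experiments).** *Suppose $c_1,c_2>0$ and demand is positive throughout the bands. Let the initial price pairs be i.i.d., with independent, nondegenerate coordinates whose means satisfy $\mu_i<(a_i+c_i\mu_j)/(2b_i)$. Then the conclusion of Theorem 2 holds with $T=t_0$ with probability tending to one as $t_0\to\infty$.*

The following example shows that the caps can be slack on an open set of histories.

**Example 3 (Robust collusion).** Let $a_i=b_i=1$ and $c_i=1/2$, and let both bands be $[1/2,6/5]$. The Nash price is $2/3$, and the joint monopoly price is $1$. Let the initial history repeat the four pairs in $\{0.55,0.65\}^2$ equally and sufficiently often. These prices are uncorrelated and below the Nash price, yet both sellers converge to $1$. From every sufficiently close history, symmetric or not, the limit is Pareto efficient.

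### 4.3. Narrow Bands in General Markets

Proposition 1 does not depend on how sales are generated. When the band is narrow, it yields a form of convergence on its own.

**Theorem 3 (Narrow bands).** *Consider a seller that follows (2) with $h\le2\ell$. For every bounded sales sequence satisfying Assumption 1, there is a price $p^*$ such that*

$$\frac1t\sum_{s\le t}|p_s-p^*|\to0 .$$

The statement holds path by path. It therefore allows nonlinear demand, bounded random shocks, and any number of rivals using any algorithms.

To see the intuition, suppose $F_t$ is eventually positive. The larger root of $Q_t$ then acts as a moving floor under the price. In a narrow band, every price above this floor pushes the floor weakly upward. The floor cannot pass the cap, so the price must spend most of its time close to it.

## 5. Conclusion

We have shown that greedy least squares pricing converges in a deterministic linear duopoly whenever prices are bounded and average sales stay away from zero. We have also shown that full collusion is reached from an open set of histories, and that a narrow band stabilizes average prices in general markets.

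Three questions remain. First, with random demand we prove only time-average convergence, and only for narrow bands. Convergence of the prices themselves would need a probabilistic argument. Second, we give no bound on the time after which prices become monotone. Lastly, the proof of Theorem 1 is planar, and it would be useful to find conditions that extend it to larger markets.

## References

Baek J, Farias VF, Wu F (2026) Misspecified estimate-then-optimize leads to supra-competitive prices. arXiv:2605.16064.

Brousseau V, Kirman A (1992) Apparent convergence of learning processes in mis-specified games. *Game Theory and Economic Applications* (Springer).

Cooper WL, Homem-de-Mello T, Kleywegt AJ (2015) Learning and pricing with models that do not explicitly incorporate competition. *Operations Research* 63(1):86–103.

de Mottoni P, Schiaffino A (1981) Competition systems with periodic coefficients: A geometric approach. *Journal of Mathematical Biology* 11:319–335.

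den Boer AV, Zwart B (2014) Simultaneously learning and optimizing using controlled variance pricing. *Management Science* 60(3):770–783.

Keskin NB, Zeevi A (2018) On incomplete learning and certainty-equivalence control. *Operations Research* 66(4):1136–1167.

Kirman AP (1975) Learning by firms about demand conditions. *Adaptive Economic Models* (Academic Press).

Kirman AP (1983) On mistaken beliefs and resultant equilibria. *Individual Forecasting and Aggregate Outcomes* (Cambridge University Press).

Lai TL, Robbins H (1982) Iterated least squares in multiperiod control. *Advances in Applied Mathematics* 3(1):50–73.

Light B, Wang W (2026) Conjectural variations in competitive dynamic pricing: A learning foundation via experimentation design and feedback structure. arXiv:2602.12888.

Smillie J (1984) Competitive and cooperative tridiagonal systems of differential equations. *SIAM Journal on Mathematical Analysis* 15(3):530–534.

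Wu Y, Zeevi A (2026) Oblivious learning and collusive pricing. arXiv:2606.05363.

---

# Appendix

## A. Proofs in Section 3

**Updating formulas and proof of (4).** The sample moments satisfy

$$m_{t+1}=m_t+\frac{x_t}{t+1},\qquad p_{t+1}-m_{t+1}=\frac{t\,x_t}{t+1},\qquad S_{t+1}=S_t+\frac{t\,x_t^2}{t+1}. \tag{10}$$

If the new observation lay on the old fitted line, the fit would not change. Since the fit is linear in the responses, we obtain the standard recursion

$$f_{t+1}(q)-f_t(q)=e_t\left[\frac1{t+1}+\frac{(p_{t+1}-m_{t+1})(q-m_{t+1})}{S_{t+1}}\right]. \tag{11}$$

At $q=2p_{t+1}$, the bracket equals $Q_{t+1}(p_{t+1})/((t+1)S_{t+1})$. The last summand of $Q_{t+1}(p_{t+1})$ is zero, so $Q_{t+1}(p_{t+1})=F_t$. Hence

$$f_{t+1}(2p_{t+1})-f_t(2p_{t+1})=\frac{F_te_t}{(t+1)S_{t+1}}. \tag{12}$$

The derivative of $qf_t(q)$ is $f_t(2q)$. If both prices are interior, then $f_t(2p_{t+1})=f_{t+1}(2p_{t+2})=0$. The left side of (12) is then $2\beta_{t+1}\Delta_t$, which proves (4). ∎

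**Proof of Proposition 1.** Set

$$\underline\beta=\frac{d_0}{2h},\qquad K_1=3+\frac{3}{2\underline\beta},\qquad \delta^*=\frac1{4hK_1}.$$

If $\Delta_t=0$, take $\kappa_t=0$. Then $F_{t+1}=Q_{t+1}(p_{t+1})=F_t$, and all claims hold. Suppose from now on that $\Delta_t\ne0$.

*Step one: both slopes are positive and comparable.* One of the two prices is below $h$. By (2), $B:=\max\{\beta_t,\beta_{t+1}\}\ge\underline\beta$. Since $e_t=d_{t+1}-\bar d_t+\beta_tx_t$, we have

$$|e_t|/S_{t+1}\le(1+|\beta_t|)\,\delta_t. \tag{13}$$

Let $u=|\beta_{t+1}-\beta_t|$. Comparing slopes in (11) and using $|x_t|\le h$ gives

$$u\le h\delta_t(1+|\beta_t|)\le h\delta_t(1+B+u)\le \frac B4+\frac u4 .$$

Thus $u\le B/3$, both slopes lie in $[2B/3,B]$, and

$$1+|\beta_t|+|\beta_{t+1}|\le K_1\beta_{t+1}. \tag{14}$$

*Step two: the direction and size of the move.* Suppose $\Delta_t>0$. Then $p_{t+1}<h$ and $p_{t+2}>\ell$, so optimality gives $f_t(2p_{t+1})\le0\le f_{t+1}(2p_{t+2})$. The left side of (12) is therefore at least $2\beta_{t+1}\Delta_t>0$. If $\Delta_t<0$, the symmetric argument shows that it is at most $2\beta_{t+1}\Delta_t<0$. In both cases $\Delta_t=\kappa_te_t$, where

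$$\kappa_t=\frac{\theta_tF_t}{2\beta_{t+1}(t+1)S_{t+1}}\quad\text{for some }\theta_t\in(0,1].$$

This proves part 1. By (3), $|F_t|\le S_t+2ht|x_t|$, so $|F_t|/((t+1)S_{t+1})\le(1+2h)\delta_t$. Together with (14), this proves part 2 with $K=K_1(1+2h)/2$.

*Step three: the change in $F_t$.* We have

$$F_{t+1}-F_t=Q_{t+1}(p_{t+2})-Q_{t+1}(p_{t+1})=(t+1)\Delta_t\,(2p_{t+1}+2p_{t+2}-3m_{t+1}).$$

The last factor has absolute value at most $4h$. By (13) and (14),

$$|F_{t+1}-F_t|\le\frac{2h\,|e_t|}{\beta_{t+1}S_{t+1}}\,|F_t|\le2hK_1\delta_t|F_t|\le\frac{|F_t|}2 .$$

This proves part 3. ∎

## B. Proofs in Section 4.1

**Proof of Lemma 1.** (i) If $S_t$ is bounded, (10) gives $\sum_tx_t^2<\infty$. Thus $x_t\to0$, and $\sum_t|x_t|/(t+1)<\infty$ by the Cauchy–Schwarz inequality. So $m_t$ converges, and so does $p_{t+1}=m_t+x_t$.

(ii) Under (1), $d_{i,t+1}-\bar d_{i,t}=-b_ix_{i,t}+c_ix_{j,t}$. Hence, for a constant $C$,

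$$\delta_{i,t}\le\frac1t+C\,\frac{|x_{1,t}|+|x_{2,t}|}{S_{i,t}}. \tag{15}$$

Each $S_{i,t}$ is positive and nondecreasing, and the deviations are bounded. If both $S_{i,t}$ diverge, the claim follows.

Otherwise, it suffices to show that both prices converge, since then both deviations tend to zero. If both $S_{i,t}$ are bounded, this is part (i). In the remaining case, say $S_{1,t}$ is bounded and $S_{2,t}\to\infty$. Then $p_{1,t}$ and $m_{1,t}$ converge, and $|r_{2,t}|\le(S_{1,t}/S_{2,t})^{1/2}\to0$. Therefore $\beta_{2,t}\to b_2>0$, and the intercept

$$f_{2,t}(0)=a_2+c_2m_{1,t}-c_2r_{2,t}m_{2,t}$$

converges. By (2), $p_{2,t}$ converges as well. ∎

**Proof of Lemma 2.** Take $\bar\delta$ below both sellers' thresholds in Proposition 1, and put $k_{i,t}=c_i\kappa_{i,t}$. By (5), $\Delta_{i,t}=k_{i,t}\xi_{i,t}$, and $k_{i,t}$ is a nonnegative multiple of $c_iF_{i,t}$.

Let $L_{i,t}(q)=m_{j,t}+r_{i,t}(q-m_{i,t})$ be the least squares line of $p_j$ on $p_i$. Then $\xi_{i,t}=p_{j,t+1}-L_{i,t}(p_{i,t+1})$. Applying (11) to this regression gives

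$$p_{j,t+1}-L_{i,t+1}(p_{i,t+1})=(1-\lambda_{i,t})\,\xi_{i,t},$$

where

$$\lambda_{i,t}=\frac1{t+1}+\frac{(p_{i,t+1}-m_{i,t+1})^2}{S_{i,t+1}}\le(1+h_i)\,\delta_{i,t}.$$

Moving to the next price pair, we get

$$\xi_{i,t+1}=(1-\lambda_{i,t})\xi_{i,t}+\Delta_{j,t}-r_{i,t+1}\Delta_{i,t}.$$

This is (7) with $D_{i,t}=1-\lambda_{i,t}-k_{i,t}r_{i,t+1}$. For $s\in\{t,t+1\}$, (5) gives $k_{i,t}r_{i,s}=\kappa_{i,t}(b_i-\beta_{i,s})$. By part 2 of Proposition 1, these two quantities and $k_{i,t}$ are bounded in absolute value by a constant times $\delta_{i,t}$. Decreasing $\bar\delta$ gives (8). ∎

**Proof of Theorem 1.** By Lemma 1, Lemma 2 applies from some period on, and we consider only such periods. By Proposition 1, $\sigma_i=\operatorname{sign}(c_iF_{i,t})$ does not depend on $t$, and $k_{i,t}=\sigma_i|k_{i,t}|$.

Say that a sequence *settles* if it is eventually nonnegative or eventually nonpositive. We must show that both $\Delta_{i,t}$ settle. Since $\Delta_{i,t}=k_{i,t}\xi_{i,t}$, it suffices that both $\xi_{i,t}$ settle. We omit the time index and use a prime for the next period.

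*Case 1: some $\sigma_i=0$.* Then $k_i=0$, so seller $i$'s price is constant. Also $\xi_j'=D_j\xi_j$, so $\xi_j$ keeps its sign and $\Delta_j$ settles.

*Case 2: $\sigma_1=\sigma_2\ne0$.* Put $z_1=\sigma_2\xi_1$ and $z_2=\xi_2$. Then

$$z_1'=D_1z_1+|k_2|z_2,\qquad z_2'=|k_1|z_1+D_2z_2 .$$

All coefficients are nonnegative. If $(z_1,z_2)$ ever lies in the closed first or third quadrant, it stays there.

Otherwise, $z_1z_2<0$ in every period. By (8),

$$z_1'-z_2'=(D_1-|k_1|)z_1-(D_2-|k_2|)z_2$$

then has the same sign as $z_1-z_2$. So the vector cannot jump between the second and fourth quadrants. In either event, both errors settle.

*Case 3: $\sigma_1=-\sigma_2\ne0$.* Here $c_1c_2>0$, so $F_1$ and $F_2$ have opposite signs. Label the sellers so that $F_1<0$. By (3), $x_1<0$ in every period. By (6), $\xi_2+r_2\xi_1\le0$. With $z_1=\sigma_2\xi_1$ and $z_2=\xi_2$, we therefore have

$$z_1'=D_1z_1+|k_2|z_2,\qquad z_2'=D_2z_2-|k_1|z_1,\qquad z_2\le|r_2|\,|z_1| .$$

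If $z_1\le0$ in some period, then (8) gives

$$z_1'\le-\big(D_1-|k_2r_2|\big)\,|z_1|\le0 .$$

Thus either $z_1$ is always positive, or it is eventually nonpositive. In particular, $z_1$ settles.

If $z_1$ is always positive, then $z_2'\le D_2z_2$, so $z_2$ stays nonpositive once it becomes nonpositive. If $z_1$ is eventually nonpositive, then eventually $z_2'\ge D_2z_2$, so from then on $z_2$ stays nonnegative once it becomes nonnegative. In both events $z_2$ settles.

Both prices are therefore eventually monotone. They are bounded, so they converge. ∎

**Proof of Corollary 1.** For large $t$ the prices are interior, so $\bar d_{i,t}=\beta_{i,t}(2p_{i,t+1}-m_{i,t})$. The left side tends to $a_i-b_ip_i^*+c_ip_j^*$, and the factor in parentheses tends to $p_i^*>0$. Hence the slopes and the fitted lines converge. The remaining claims follow from (5) and (6). ∎

## C. Proofs in Section 4.2

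**Proof of Theorem 2.** By (15) and the monotonicity of $S_{i,t}$, we can choose $N$ so that Lemma 2 applies for all $t\ge T$.

*Step one: prices and regression slopes increase.* By (10),

$$(t+1)x_{i,t+1}=t\,x_{i,t}+(t+1)\Delta_{i,t}. \tag{16}$$

Suppose $x_{i,t}>0$ and $\xi_{i,t}>0$ for both sellers. Then $F_{i,t}>0$ by (3), so $k_{i,t}\ge0$ and $\Delta_{i,t}\ge0$. By (7) and (16), the same four quantities are positive at $t+1$. By induction, they are positive for all $t\ge T$, the prices are nondecreasing, and $t\,x_{i,t}\ge Tx_{i,T}$. It follows that

$$R_{t+1}-R_t=\frac{t\,x_{1,t}x_{2,t}}{t+1}\ge\frac{T^2x_{1,T}x_{2,T}}{t(t+1)} .$$

Summing over $t\ge T$ and using (9) shows that $R_t>0$ eventually. Applying (11) to $L_{i,t}$ gives

$$r_{i,t+1}-r_{i,t}=\frac{t\,x_{i,t}\xi_{i,t}}{(t+1)S_{i,t+1}}>0 .$$

Both slopes increase, become positive, and have product at most one. They therefore have finite positive limits.

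*Step two: the product tends to one.* Suppose $p_i^*<h_i$ for both sellers. Since $p_{i,t+1}>m_{i,t}\ge\ell_i$, all prices after period $T$ are interior, and (4) applies. Suppose for a contradiction that $r_1^*r_2^*<1$. Write

$$X_t=x_{1,t}+x_{2,t},\qquad U_t=S_{1,t}+S_{2,t}.$$

The prices converge, so $X_t\to0$. Below, $\gamma_1,\gamma_2,\gamma$ are positive constants, and $t$ is large.

We have $0<\beta_{i,t+1}\le b_i$. We also have $m_{i,t}+2x_{i,t}\ge p_{i,t+1}\ge p_{i,T+1}>0$, and $S_{i,t+1}/S_{i,t}$ is bounded. So (3)–(5) give

$$\Delta_{i,t}\ge\gamma_1\Big(\frac1t+\frac{x_{i,t}}{U_t}\Big)\xi_{i,t}.$$

Positivity of the errors means that $x_{j,t}>r_{i,t}x_{i,t}$ for both $i$. Together with (6) and $r_1^*r_2^*<1$, this gives

$$\min\{x_{1,t},x_{2,t}\}\ge\gamma_2X_t,\qquad \xi_{1,t}+\xi_{2,t}\ge\gamma_2X_t .$$

Let $Y_t=tX_t$. By (16) and (10),

$$\frac{Y_{t+1}}{Y_t}\ge1+\frac\gamma t+\frac{\gamma X_t}{U_t},\qquad \frac{U_{t+1}}{U_t}\le1+\frac{X_t^2}{U_t}. \tag{17}$$

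Since $X_t\to0$, the ratio $W_t=Y_t/U_t$ eventually satisfies $W_{t+1}\ge(1+\gamma/(2t))W_t$. Hence $W_t\to\infty$. But $X_t/U_t=W_t/t$, so (17) eventually gives $Y_{t+1}\ge(1+1/t)Y_t$. This says $X_{t+1}\ge X_t>0$, which contradicts $X_t\to0$. Therefore $r_1^*r_2^*=1$.

*Step three: efficiency.* By Corollary 1 and $r_1^*r_2^*=1$,

$$\nabla\pi_1(p^*)=c_1p_1^*\,(-r_1^*,1),\qquad \nabla\pi_2(p^*)=c_2p_2^*\,(1,-r_2^*)=-c_2p_2^*r_2^*\,(-r_1^*,1).$$

The gradients point in opposite directions. Both revenues at $p^*$ are positive by Assumption 1. Moreover, $\log\pi_i$ is strictly concave on the region where seller $i$'s price and demand are positive, because $c_i\ne0$. Any nonnegative $q\ne p^*$ with $\pi_i(q)\ge\pi_i(p^*)$ must therefore satisfy $\nabla\pi_i(p^*)\cdot(q-p^*)>0$. This cannot hold for both sellers. ∎

**Proof of Corollary 2.** Take $d_0$ to be the minimum demand over the bands, so that $N$ does not depend on $t_0$. By the law of large numbers, $R_{t_0}/t_0\to0$, and $S_{i,t_0}/t_0$ has a positive limit. Thus $r_{i,t_0}\to0$, and

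$$x_{i,t_0}\to\min\Big\{h_i,\ \frac{a_i+c_i\mu_j}{2b_i}\Big\}-\mu_i>0 .$$

The error $\xi_{j,t_0}$ has the same limit. So (9) holds with probability tending to one. ∎

**Proof of Example 3.** Demand is at least $1/20$ throughout the bands. For the stated history, $R_{t_0}=0$ and $x_{i,t_0}=\xi_{i,t_0}=0.05$. So (9) holds for it and for all nearby histories, once it is long enough.

Along any of these paths, prices after $t_0$ exceed the floor. By (2), $\bar d_{i,t}\ge\beta_{i,t}(2p_{i,t+1}-m_{i,t})$. In the limit, this reads $(2-r_i^*/2)\,p_i^*\le1+p_j^*/2$. Applying it to the larger limit price shows that

$$\max\{r_1^*,r_2^*\}<4/3\quad\Longrightarrow\quad\max\{p_1^*,p_2^*\}<6/5 . \tag{18}$$

For the symmetric history, $r_1^*=r_2^*\le1$, so the caps are slack. Theorem 2 gives $r_i^*=1$, and Corollary 1 gives $p^*=(1,1)$.

On this path, both $r_{i,t}$ exceed $3/4$ at some finite time. The rule (2) is continuous, so the same holds for all nearby histories. For them, monotonicity gives $r_j^*>3/4$, and hence $r_i^*\le1/r_j^*<4/3$. By (18) and Theorem 2, their limits are Pareto efficient. ∎

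## D. Proofs in Section 4.3

**Proof of Theorem 3.** If $S_t$ is bounded, the prices converge by Lemma 1(i). Otherwise $\delta_t\to0$, since sales are bounded. The sign of $F_t$ is then eventually constant by Proposition 1.

By Kronecker's lemma, it suffices to find a convergent sequence $u_t$ such that

$$\sum_t\frac{|p_{t+1}-u_t|}{t+1}<\infty. \tag{19}$$

*Case 1: eventually $F_t\le0$.* Then $x_t<0$ by (3), so $m_t$ eventually decreases and hence converges. Since $|x_t|/(t+1)=m_t-m_{t+1}$, (19) holds with $u_t=m_t$.

*Case 2: eventually $F_t>0$.* All prices lie in $[\ell,2\ell]$, so every summand of $Q_t(\ell)$ is nonpositive. The convex quadratic $Q_t$ therefore has a largest real root $u_t\ge\ell$, and $Q_t\le0$ on $[\ell,u_t]$. Since $Q_t(p_{t+1})>0$, we have

$$u_t<p_{t+1}\le h\le2u_t .$$

It follows that

$$Q_{t+1}(u_t)=(p_{t+1}-u_t)(p_{t+1}-2u_t)\le0 .$$

Hence $u_{t+1}\ge u_t$, and $u_t$ converges to some $u^*\le h$. The derivative of $Q_{t+1}$ is at most $4h(t+1)$ on the band, so

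$$(p_{t+1}-u_t)(2u_t-p_{t+1})=Q_{t+1}(u_{t+1})-Q_{t+1}(u_t)\le4h(t+1)(u_{t+1}-u_t). \tag{20}$$

If $2u^*>h$, the factor $2u_t-p_{t+1}$ is eventually bounded away from zero. Dividing (20) by $t+1$ and summing then gives (19).

Otherwise, $h=2\ell$ and $u_t=\ell$ for all large $t$. Then (20) and $p_{t+1}>u_t$ force $p_{t+1}=h$ for all large $t$, so the prices converge. ∎
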